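# The Approximability of Max CSP Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite set $\mathcal F$ of predicates over a finite domain, one can decide whether the problem Max CSP($\mathcal F$) is tractable or **NP**-hard. We show that no such classification exists for approximation ratios. For every rational $0<q<1$ and every Turing machine we construct a set of binary predicates whose Max CSP has a polynomial-time $q$-approximation if the machine runs forever, and is **NP**-hard to approximate within $q$ if it halts. Hence $q$-approximability is undecidable unless **P** = **NP**. For the minimization of sums of finite-valued cost functions we prove more. Every real $\alpha\ge1$ that is computable from below is the approximation threshold of a finite language: ratio $\alpha$ is achieved in polynomial time, and every better ratio is **NP**-hard. In particular, some thresholds are not computable numbers. Assuming the Unique Games Conjecture and **P** ≠ **NP**, no other reals occur. The construction also shows that tractability of finite promise constraint satisfaction problems is undecidable unless **P** = **NP**.

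## 1 Introduction

In the maximum constraint satisfaction problem Max CSP($\mathcal F$), predicates from a fixed finite set $\mathcal F$ are applied to tuples of variables, and we seek an assignment satisfying as many of them as possible. This paper asks whether one can tell from $\mathcal F$ how well the problem can be approximated.

Cohen, Cooper, Jeavons and Krokhin [4] began the systematic study of Max CSP over arbitrary finite domains. They asked for a classification of the exactly solvable cases, and proposed approximability as the next subject. The first task is complete. Supermodularity accounts for the tractable cases on three-element domains [11] and in the presence of fixed-value constraints [7], though not in general [12]. Thapper and Živný [20] found a decidable criterion that separates tractable from **NP**-hard languages on every finite domain.

Much is also known about approximation. The Boolean problems were sorted into approximation classes in [13]. Under the Unique Games Conjecture (UGC), the best ratio for any Max CSP($\mathcal F$) is the integrality gap of a semidefinite program [17], and this gap can be computed to any precision [18]. For minimization problems whose language contains equality, a linear program gives the best estimate of the optimum under the UGC [8]. A generic algorithm attaining its gap was announced and later retracted; see [5]. Subsequent work on minimization has concentrated on whether some constant ratio is achievable [5, 6, 14].

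We prove two results about the ratio itself.

First, exact solvability is the only rational level of approximation that can be classified effectively. Unless **P** = **NP**, for each rational $0<q<1$ it is undecidable whether Max CSP($\mathcal F$) has a $q$-approximation, even for binary predicates (Theorem 5.2 and Corollary 5.3). The assumption is necessary, since otherwise the answer is always yes.

Second, for minimization with finite-valued costs, the best ratio cannot even be estimated. Every real $\alpha\ge 1$ that is computable from below is the threshold of a language of arity at most three (Theorem 6.1). Unless **P** = **NP**, no algorithm determines thresholds to within any constant factor. Thus the computability theorem of [18] has no counterpart for minimization. The UGC is used only for the converse statement, that all thresholds are computable from below (Corollary 6.3).

The closest earlier work is that of Larrauri [15] on promise CSPs. He proved that it is undecidable whether certain relaxations, including the basic linear program, solve a given promise problem. The idea of indexing a tiling by the orders of magnitude of the values in a linear programming solution comes from that work. We add two ingredients.

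- The failure of a relaxation does not imply hardness. We force a tiling to appear in *every* good assignment, by conditioning repeatedly on the variables of an unsatisfiable formula. This yields **NP**-hardness.
- An approximation algorithm must tolerate violated constraints. We let an event of probability $\ell$ take part in the tiling only with probability $\ell$. This makes the rounding Lipschitz, a property whose role was identified in [5]. For other work on robust algorithms for promise problems, see [3].

Our description of the possible thresholds is modelled on the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [10].

Section 2 fixes terminology and recalls the tools we need. Section 3 constructs a family of promise problems and a rounding procedure for them, and Section 4 constructs hard instances. Sections 5 and 6 treat maximization and minimization, respectively. Section 7 lists open problems.

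## 2 Preliminaries

Let $D$ be a finite set, and let $\Gamma$ be a finite set of functions $D^k\to\mathbb Q_{\ge0}$ of various arities. An *instance* is a sum of such functions, applied to tuples of variables and multiplied by non-negative rational weights. The problem VCSP($\Gamma$) is to minimize this sum. For a set $\mathcal F$ of *predicates*, that is, $\{0,1\}$-valued functions, Max CSP($\mathcal F$) is the problem of maximizing it.

**Definition 2.1** A *$q$-approximation* for Max CSP($\mathcal F$) is a deterministic polynomial-time algorithm that finds an assignment of value at least $q\cdot\mathrm{OPT}$. An *$\alpha$-approximation* for VCSP($\Gamma$) finds one of value at most $\alpha\cdot\mathrm{OPT}$.

We say that $\Gamma$ has *threshold* $\alpha\ge1$ if VCSP($\Gamma$) has an $\alpha'$-approximation for every $\alpha'>\alpha$, while for every $1\le\alpha'<\alpha$ it is **NP**-hard to estimate OPT within a factor $\alpha'$.

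If **P** ≠ **NP**, a language has at most one threshold. A real is *computable from below* if it is the limit of a computable non-decreasing sequence of rationals. Such a real need not be computable.

**Problem 1** *Given a language and a ratio, decide whether that ratio is achievable in polynomial time.*

**Observation 2.2** *We may allow finitely many sorts of variables, each with its own non-empty finite domain.*

To return to one sort, let $D$ be the product of these domains, and let each argument of each function read only the appropriate component. A variable over $D$ is then a collection of independent variables, one of each sort. Arities and optimal values are unchanged.

We use two standard hardness results.

**Theorem 2.3 ([1, 9])** *There is a constant $0<\gamma<1$ with the following property. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. It is **NP**-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

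We call formulas of the second kind *far*. Truth values will be written $1$ and $2$, so a clause has the form $(v=e)\vee(v'=e')\vee(v''=e'')$. By regularity, a set of variables that meets a fraction $\delta$ of the clauses contains at least a fraction $\delta/3$ of the variables.

A *game* over an alphabet $\Sigma$ is a bipartite multigraph with a relation $S\subseteq\Sigma^2$ on each edge. A labelling of the vertices satisfies an edge if the labels of its ends are related by $S$.

**Theorem 2.4 ([9, 19])** *For every $\varepsilon>0$ there are an alphabet $\Sigma$ and a polynomial-time map from these formulas to biregular games over $\Sigma$ such that satisfiable formulas give satisfiable games, and far formulas give games in which every labelling satisfies at most a fraction $\varepsilon$ of the edges.*

Finally, we recall the usual encoding of computations by tiles. A machine $M$ has one tape, infinite to the right, which initially holds an infinite input word. Its head starts in cell $0$ and never leaves the tape.

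The *content* of a cell is a tape symbol, together with the state if the head is there. A *tile* is a triple $(a,b,c)$ of contents with no halting state, where $a$ may also be a boundary mark $\#$. The right neighbour of $(a,b,c)$ must begin with $b,c$. The middle entry of its upper neighbour must be the content that $M$ produces from $a,b,c$ in one step; this rule is extended arbitrarily to triples with several heads.

A tile is a *left tile* if $a=\#$. It is a *bottom tile* if $b$ is an input letter, carrying the initial state if $a=\#$ and no state otherwise. A *window* is an array of tiles on $\{0,\dots,5\}^2$ obeying the neighbour rules. A *tableau* is an array on $\{0,\dots,L\}^2$ or $\mathbb N^2$ obeying these rules, with left tiles in column $0$ and bottom tiles in row $0$.

**Observation 2.5** *An infinite run of $M$ gives a tableau on $\mathbb N^2$. Its tile at $(i,j)$ depends only on the input letters in positions up to $\max(i+1,j)$, and is computable from them in time polynomial in $i+j$. Conversely, given a tableau on $\{0,\dots,L\}^2$, the machine does not halt within $L/2$ steps on any input extending the word in row $0$.*

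For the converse, induction on $j$ shows that the middle entry at $(i,j)$ is correct whenever $i+j\le L$. At time $j$ the head is in a position at most $j$.

## 3 Promise constraints on a chain

A *template* assigns to each sort $\sigma$ two finite sets $A_\sigma$ and $B_\sigma$, and to each relation symbol $R$ two relations $R^A$ and $R^B$ on the corresponding sets. A collection of constraints can then be evaluated on $A$-assignments or on $B$-assignments. In our templates, a $B$-value is a finite summary of a probability distribution on $A$-values.

Machines will read real numbers in signed binary notation. The *value* of a word $s\in\{-1,0,1\}^{\mathbb N}$ is $\sum_{n\ge0}s_{3n}2^{-n}$. Only every third letter matters; this spacing is needed in Lemma 3.6.

**Definition 3.1** A *test* is a triple $(k,Q,M)$, where $0\le k\le3$, the relation $Q\subseteq\{0,1\}^k$ is non-empty, and $M$ is a machine whose input consists of $k$ such words on parallel tracks. For $k=0$ the input is blank.

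A *system* is a finite list of *mandatory* tests and at most one *optional* test, which has $k=1$ and $Q=\{0,1\}$. The system is *safe* if both of the following hold.

- The machine of each mandatory test runs forever whenever the vector of input values lies in the convex hull of $Q$.
- For some $0<\beta\le1$, the machine of the optional test, if there is one, runs forever whenever the input value lies in $[0,\beta]$.

We use three monotone maps from the chain $\{0,1,2,3\}$ to the chain $\{0,1,2\}$, given by their lists of values:
$$\pi=(0,1,1,2),\qquad \pi_1=(0,1,2,2),\qquad \pi_2=(0,0,1,2).$$

**Definition 3.2** The template of a system has the following sorts.

- *Rulers.* The $A$-values are $0,1,2,3$. The $B$-values are $\mathrm{off}$, $\mathrm{dec}(e)$ and $\mathrm{go}(e,d)$, where $e\in\{1,2\}$ and $1\le d\le5$.
- *Cells*, with one sort for each test $(k,Q,M)$. The $A$-values are the triples $z=(z_1,z_2,\mathbf x)\in\{0,1,2\}^2\times Q$. The $B$-values are $\mathrm{off}$ and the windows of $M$.

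A $B$-value other than $\mathrm{off}$ is *on*. The relations are listed below, where $w$ denotes a ruler and $z$ a cell. The relation Start exists only for mandatory tests. In Step, both cells belong to the same test and $a\in\{1,2\}$. In Link, the tests are arbitrary and $a,b$ are track numbers.

| Relation | Condition on $A$-values | Condition on $B$-values |
|---|---|---|
| $\mathrm{Root}(w)$ | $\pi(w)=1$ | $w$ is on |
| $\mathrm{Child}_e(w,w')$ | $\pi_e(w)=\pi(w')$ | if $w=\mathrm{go}(e,d)$, then $w'$ is on |
| $\mathrm{Clause}_{e_1e_2e_3}(w_1,w_2,w_3)$ | all $\pi(w_i)$ are equal; if they equal $1$, then $w_i=e_i$ for some $i$ | $w_i\ne\mathrm{dec}(3-e_i)$ for some $i$ |
| $\mathrm{Start}(z)$ | $z_1=z_2=1$ | $z$ is on |
| $\mathrm{Left}(z)$ | $z_1=1$ | if $z$ is on, its column $0$ consists of left tiles |
| $\mathrm{Bottom}(z)$ | $z_2=1$ | if $z$ is on, its row $0$ consists of bottom tiles |
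| $\mathrm{Step}_{a,e}(w,z,z')$ | $z_a=\pi(w)$, $z'_a=\pi_e(w)$, and the other components of $z,z'$ agree | if $w=\mathrm{go}(e,d)$ and $z$ is on, then $z'$ is on and, when displaced by $d$ along axis $a$, agrees with $z$ on their overlap |
| $\mathrm{Link}_{a,b}(z,z')$ | $z_1=z'_1$, $z_2=z'_2=1$ and $x_a=x'_b$ | if both are on, their rows $0$ consist of bottom tiles, and track $a$ of the first row equals track $b$ of the second |

The template is computable from the system, whether or not the system is safe. All its relations are non-empty; for Start, use a constant window with no head.

A distribution $p$ on $\{0,1,2\}$ determines the interval $[\,p(0),\,p(0)+p(1)\,)$. A distribution on ruler values therefore determines three intervals $J,J_1,J_2$, through $\pi,\pi_1,\pi_2$, and $J$ is the disjoint union of $J_1$ and $J_2$. A distribution on cell values determines two intervals, through $z_1$ and $z_2$, and a mean vector $\mathbf r=\mathbb E\,\mathbf x$.

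**Definition 3.3** Fix a safe system and put $\kappa=4/3$. Choose the following parameters independently and uniformly:
$$u\in[0,1),\quad \log_\kappa\lambda\in[0,1),\quad \tau\in[2/3,3/4],\quad \xi\in[0,1),\quad \zeta\in[0,\beta].$$
The last is needed only if there is an optional test.

The *level* of an interval is $\mathrm{lev}(J)=\lfloor\log_\kappa(\lambda/|J|)\rfloor$ if $u\in J$, and $\infty$ otherwise.

For $r\in[0,1]$, put $a_n=\lfloor2^nr+\xi\rfloor$ and $a_{-1}=0$. The *code* of $r$ has the letter $a_n-2a_{n-1}\in\{-1,0,1\}$ in position $3n$, and zeros elsewhere. Its value is $\lim a_n/2^n=r$.

The *rounding* $h$ maps distributions on $A_\sigma$ to elements of $B_\sigma$ as follows.

- A ruler is off if $u\notin J$. Otherwise it is $\mathrm{dec}(e)$ if $|J_e|>\tau|J|$. If neither part is this long, it is $\mathrm{go}(e,d)$, where $u\in J_e$ and $d=\mathrm{lev}(J_e)-\mathrm{lev}(J)$.
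- A cell is off if one of the levels $i,j$ of its two intervals is infinite, or if its test is optional and $r>\zeta$. Otherwise, take the tableau of the run of its machine on the codes of $\mathbf r$. The value of the cell is the window with lower left corner $(i,j)$.

Safety guarantees that this run is infinite. In the case $\mathrm{go}(e,d)$ we have $\kappa\le|J|/|J_e|\le4<\kappa^5$, so $1\le d\le5$.

**Example 3.4** The ruler distribution $(\frac14,\frac18,\frac18,\frac12)$ has $J=[\frac14,\frac12)$, divided at $\frac38$. For $u=0.3$ and $\lambda=1$, the levels of $J$ and $J_1$ are $4$ and $7$, so the ruler is rounded to $\mathrm{go}(1,3)$. Levels are unbounded, but only their difference is recorded.

**Lemma 3.5** *Let the system be safe, and let $p_1,\dots,p_k$ be the marginals of a distribution on $R^A$. Then $(h(p_1),\dots,h(p_k))\in R^B$ for every choice of the parameters.*

**Proof.** A coordinate that always equals $1$ has interval $[0,1)$ and level $0$. This proves the claim for Root, Start, Left and Bottom. In $\mathrm{Child}_e$, the interval of $w'$ is the part $J_e$ of the interval of $w$, and this part contains $u$ when $w$ is rounded to $\mathrm{go}(e,d)$.

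In Clause, the three rulers have the same interval $J$, and $|J|\le\sum_i\Pr[w_i=e_i]$. If each $w_i$ were rounded to $\mathrm{dec}(3-e_i)$, each summand would be less than $(1-\tau)|J|\le|J|/3$, which is impossible.

In Step, the two cells have the same mean vector and the same interval on the other axis. Under the premise of the $B$-condition, their levels on axis $a$ differ by $d$. They are therefore correctly displaced windows of one tableau.

In Link, two cells that are on have the same corner $(i,0)$, and the two tracks carry the code of the same number. ∎

**Lemma 3.6** *Let the system be safe. Put $K=66+1/\beta$, or $K=66$ if there is no optional test. If distributions $p,p'$ on $A_\sigma$ have total variation distance at most $\varepsilon$, then $\Pr[h(p)\ne h(p')]\le K\varepsilon$.*

**Proof.** Corresponding intervals of $p$ and $p'$ have endpoints and lengths within $\varepsilon$ of each other. The probability that exactly one contains $u$ is at most $2\varepsilon$. If their lengths are $0<\ell\le\ell'$, the probability that both contain $u$ but their levels differ is at most
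$$\ell\log_\kappa(\ell'/\ell)\le\varepsilon/\ln\kappa\le4\varepsilon.$$
So corresponding levels differ with probability at most $6\varepsilon$.

The value of a ruler is determined by three levels and, when it is on, by comparing $\tau$ with $\rho=|J_1|/|J|$ and with $1-\rho$. We have $|J|\,|\rho-\rho'|\le2\varepsilon$. Hence the probability that both rulers are on and a comparison differs is at most $|J|\cdot24|\rho-\rho'|\le48\varepsilon$. The total is $66\varepsilon$.

For a cell, the two levels contribute $12\varepsilon$, and the comparison with $\zeta$ contributes $\varepsilon/\beta$. It remains to consider two different windows with the same corner.

Fix $\lambda$. This determines the corner $(i,j)$ that $p$ uses when it is on. Let $m=\max(i,j)$. Both intervals of $p$ contain $u$ with probability at most $\kappa^{1-m}$. By Observation 2.5, the window depends only on letters in positions up to $m+6$, and hence only on the numbers $a_n$ with $n\le m/3+2$. On each of at most three tracks, one of these numbers differs with probability at most
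$$\sum_{n\le m/3+2}2^n\varepsilon\le8\cdot2^{m/3}\varepsilon.$$
Since $u$ and $\xi$ are independent and $2^{1/3}<\kappa$, this case contributes at most $24\kappa\varepsilon=32\varepsilon$. ∎

**Observation 3.7** *Given a list of rational distributions, one can compute in polynomial time a list of $B$-assignments that includes every outcome of $h$ having positive probability. The value of $\beta$ is not needed.*

Indeed, all finite levels are polynomially bounded in the input size, and so are the required parts of the codes and runs. The outcome depends only on the position of each of $u,\lambda,\tau,\xi,\zeta$ among polynomially many rational breakpoints. Try one point in each of the resulting open boxes, letting $\zeta$ range over $[0,1]$. Discard a trial if a simulated machine halts.

## 4 Forcing a computation

We now construct instances whose $B$-solutions must contain large tableaux. In this section the system need not be safe.

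Let $\Phi$ be a formula as in Theorem 2.3. An *event* is a $\{0,1\}$-valued function of its variables. An *application* consists of a test $(k,Q,M)$ and a $k$-tuple of events. A *path* is a word $\omega=(v_1,e_1,\dots,v_L,e_L)$ of variables and truth values, and $\omega_s$ denotes its prefix of $s$ pairs.

**Definition 4.1** Let $\mathcal X$ be a list of applications. The instance $I(\Phi,L,\mathcal X)$ has a ruler $[\omega_s,v]$ for each prefix with $s<L$ and each variable $v$. It has a cell $X[\omega_s,\omega_t]$, of the appropriate sort, for each $X\in\mathcal X$ and each two prefixes of a common path. The cell $X[\omega_0,\omega_0]$ does not depend on the path, and is called the *corner* of $X$.

The constraints form one *gadget* $G(\omega,C)$ for each path $\omega$ and clause $C$, and are counted with multiplicity. Writing $w_s=[\omega_{s-1},v_s]$, this gadget contains the following.

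1. For $1\le s\le L$, the Clause constraint corresponding to $C$ on the three rulers $[\omega_{s-1},v]$ with $v$ in $C$. For each of these rulers $w$, also $\mathrm{Root}(w)$ if $s=1$, and $\mathrm{Child}_{e_{s-1}}(w_{s-1},w)$ otherwise.
2. For each $X$, Left on all $X[\omega_0,\omega_t]$ and Bottom on all $X[\omega_s,\omega_0]$. If the test is mandatory, also Start on the corner.
3. For each $X$, $1\le s\le L$ and $0\le t\le L$, the constraints
$$\mathrm{Step}_{1,e_s}(w_s,X[\omega_{s-1},\omega_t],X[\omega_s,\omega_t]),\qquad \mathrm{Step}_{2,e_s}(w_s,X[\omega_t,\omega_{s-1}],X[\omega_t,\omega_s]).$$
4. Whenever the $a$-th event of $X$ equals the $b$-th event of $X'$, the constraints $\mathrm{Link}_{a,b}(X[\omega_s,\omega_0],X'[\omega_s,\omega_0])$ for all $s$.

For fixed $L$, this instance has size polynomial in those of $\Phi$ and $\mathcal X$.

**Lemma 4.2** *Suppose that $\psi$ satisfies $\Phi$, and that under $\psi$ the events of each application evaluate to a tuple in its relation $Q$. Then $I(\Phi,L,\mathcal X)$ has an $A$-solution in which each corner has the value $(1,1,\mathbf x)$, where $\mathbf x$ is that tuple.*

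**Proof.** Put $\mathrm{pos}(\omega_s)=0$, $1$ or $2$ according as $(\psi(v_1),\dots,\psi(v_s))$ is lexicographically less than, equal to, or greater than $(e_1,\dots,e_s)$. In these three cases give the ruler $[\omega_s,v]$ the value $0$, $\psi(v)$ or $3$, respectively. Its image under $\pi$ is $\mathrm{pos}(\omega_s)$, and its image under $\pi_e$ is $\mathrm{pos}(\omega_s,v,e)$. Give $X[\omega_s,\omega_t]$ the value $(\mathrm{pos}(\omega_s),\mathrm{pos}(\omega_t),\mathbf x)$. Every $A$-condition now holds. ∎

**Lemma 4.3** *Let $\Phi$ be far, and put $\varepsilon_L=(\gamma/12)^{L+1}$. Suppose that a $B$-assignment violates constraints in at most a fraction $\varepsilon_L$ of the gadgets. Then each application whose corner is on has a tableau for its machine on $\{0,\dots,L\}^2$, and these tableaux can be chosen so that tracks belonging to equal events agree in row $0$. The corners of all mandatory applications are on.*

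**Proof.** Call a path $\omega$ *sound* if $G(\omega,C)$ is violated for at most a fraction $\gamma/2$ of the clauses $C$. The fraction of unsound paths is at most $\varepsilon'=2\varepsilon_L/\gamma$. Call a pref$ $ix $\omega_s$ *matched* if, for each $t\le s$, the ruler $w_t$ has a value $\mathrm{go}(e_t,d_t)$. Let $P_s$ be the fraction of prefixes of $s$ pairs that are matched, so $P_0=1$.

Let $s<L$, and let $\omega_s$ be a matched prefix of a sound path. For at least a fraction $1-\gamma/2$ of the clauses, the three rulers $[\omega_s,v]$ are on and satisfy their Clause constraint. Define $\psi(v)=e$ when $[\omega_s,v]$ has the value $\mathrm{dec}(e)$, and extend $\psi$ arbitrarily. Since $\Phi$ is far, at least a fraction $\gamma/2$ of all clauses are both among those just described and violated by $\psi$. Each of these has a ruler with a go value. Thus at least a fraction $\gamma/6$ of the rulers $[\omega_s,v]$ have go values, and at least a fraction $\gamma/12$ of the extensions $(\omega_s,v,e)$ are matched.

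The fraction of prefixes with no sound extension is at most $\varepsilon'$. Hence $P_{s+1}\ge(P_s-\varepsilon')\gamma/12$, and
$$P_L\ge(\gamma/12)^L-\varepsilon'>\varepsilon'.$$
Fix a path $\omega$ that is both matched and sound. Its constraints of types 2–4 do not depend on $C$, so they all hold. In particular, mandatory corners are on.

If the corner of $X$ is on, the Step constraints show that every $X[\omega_s,\omega_t]$ is on. Put $i_s=d_1+\dots+d_s\ge s$, and place this window with its lower left corner at $(i_s,i_t)$. For $s,t<L$, use it to fill the rectangle $[i_s,i_{s+1}]\times[i_t,i_{t+1}]$.

By the Step constraints, rectangles sharing a side agree on that side. They consequently agree also where four rectangles meet. Any two neighbouring positions lie in a common rectangle, so the neighbour rules hold. With the Left and Bottom constraints, this gives a tableau, which we restrict to $\{0,\dots,L\}^2$. The offsets $i_s$ are the same for all applications, so the Link constraints give the required agreement between tracks. ∎

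For a machine $M$ with blank input, let $\mathcal T_M$ be the template of the system with one mandatory test $(0,\{()\},M)$. This system is safe exactly when $M$ runs forever. Write $I(\Phi,L)$ for the instance with its single application.

Recall that for finite structures with a homomorphism $A\to B$, the *promise problem* PCSP($A,B$) asks us to distinguish instances with an $A$-solution from instances with no $B$-solution [2].

**Corollary 4.4** *From a machine $M$ one can compute finite structures $A\to B$ such that PCSP($A,B$) is in **P** if $M$ runs forever, and is **NP**-hard if $M$ halts.*

**Proof.** Delay $M$ so that it runs for at least six steps, and use $\mathcal T_M$, combining sorts as in Observation 2.2. Rounding point masses uses only the window at $(0,0)$. The proof of Lemma 3.5 therefore gives a homomorphism $A\to B$ in either case.

If $M$ runs forever, test by linear programming whether there are distributions on the relations $R^A$, one for each constraint, with consistent marginals. They exist if there is an $A$-solution, and by Lemma 3.5 they yield a $B$-solution. If $M$ halts within $L/2$ steps, Lemmas 4.2 and 4.3 make $\Phi\mapsto I(\Phi,L)$ a reduction from Theorem 2.3. ∎

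## 5 Binary Max CSP

To remove the promise, we put $A$-values and $B$-values in one domain. On the hard instances, $A$-values will be useful only if they also solve a game, while $B$-values will earn a fraction $q$ of the weight, less a penalty for violations.

We first need a form of Theorem 2.4 for partial labellings. It follows by composing with an expander, in the spirit of [16].

**Lemma 5.1** *For every $\eta>0$, the games in Theorem 2.4 can be chosen so that, for far formulas, every partial labelling satisfies at most $\eta$ times as many edges as are incident with labelled vertices.*

**Proof.** Apply Theorem 2.4 with $\varepsilon=\eta^2/4$. On the left vertices, construct a regular expander of constant degree whose non-trivial normalized eigenvalues have absolute value at most $\eta/2$. In the new game, a left vertex $y$ supplies an old label for each of its expander neighbours. For each such neighbour $y_0$ and each old edge $(y_0,y')$, an edge $(y,y')$ checks the old relation.

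Satisfiability is preserved. So is the bound $\varepsilon$, since each $y_0$ can adopt the label supplied by a random neighbour. The normalized adjacency matrix of the new game is the product of the two given matrices, so its second singular value is at most $\eta/2$.

Suppose that a fraction $t$ of the edges are incident with labelled vertices. These vertices then have density at most $t$ on each side. By the expander mixing lemma, the fraction of satisfied edges is at most $\min(t^2+\eta t/2,\ \eta^2/4)\le\eta t$. ∎

**Theorem 5.2** *Fix a rational $0<q<1$. From a machine $M$ with blank input one can compute a finite set $\mathcal F$ of binary predicates over a finite domain with the following properties.*

*(a) If $M$ runs forever, then Max CSP($\mathcal F$) has a $q$-approximation, and every larger ratio is **NP**-hard.*

*(b) If $M$ halts, then for some $\delta>0$ it is **NP**-hard to distinguish satisfiable instances from those in which at most a fraction $q-\delta$ of the constraints can be satisfied.*

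**Proof.** Choose $m$ so large that $qm\ge2$ is an integer and
$$q':=\frac{q}{1-1/(qm)}<1,\qquad \frac{66}{m}\le q(1-q').$$
Let $\Sigma$ be the alphabet of Lemma 5.1 for $\eta=q/2$. Let $G$ be the set of pairs $(Y,j)$ with $j\in Y\subseteq\{1,\dots,m\}$ and $|Y|=qm$.

Extend $\mathcal T_M$ by a *tuple sort* for each relation symbol $R$, with $A$-values $R^A$ and $B$-values $R^B$. A *projection constraint* states that the $i$-th component of a variable of this sort equals a variable of the corresponding original sort.

Give each sort $\sigma$ the domain $(A_\sigma\times\Sigma)\sqcup(B_\sigma\times G)$. For each $R$, position $i$, relation $S\subseteq\Sigma^2$ and *colour* $g\in\{1,\dots,m\}$, the set $\mathcal F$ contains a binary predicate on the sorts of the corresponding projection constraint. It holds on exactly the following pairs:

- $((\mathbf a,y),(a',y'))$, where $a_i=a'$ and $(y,y')\in S$;
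- $((\mathbf b,Y,j),(b',Y',j'))$, where either $g\in Y\setminus\{j\}$, or $g=j$ and $b_i=b'$.

*The algorithm.* Suppose that $M$ runs forever, and consider an instance of total weight $W$. Call the first argument of a constraint its *owner*. Let $W_v$ be the weight owned by $v$, and let $U_v$ be the largest part of this weight carried by $qm$ colours. Call $v$ *easy* if $U_v\ge q'W_v$.

Replace each constraint whose owner is not easy by its projection constraint. Let $E$ be the least weight of these projection constraints violated by an $A$-assignment. We claim that
$$\mathrm{OPT}\le W-(1-q')E. \tag{1}$$
Given any assignment, keep its $A$-values and replace its $B$-values by arbitrary $A$-values. A non-easy owner that had an $A$-value loses at least the weight of its violated projection constraints. One that had a $B$-value loses at least $W_v-U_v\ge(1-q')W_v$. Summing over owners proves (1).

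Now assign a distribution on $A$-values to every variable. Choose these distributions to minimize the weighted sum, over the same projection constraints, of the total variation distance between the two sides. This is a linear program, and its value is at most $E$.

Round each variable of an original sort by $h$. Round each tuple variable by applying $h$ to its marginals, which gives an element of $R^B$ by Lemma 3.5. By Lemma 3.6 and Observation 3.7, we find a $B$-assignment violating projection constraints of weight at most $66E$.

Finally, choose the best pair $(Y,j)$ for each owner. These choices do not interact. An easy owner can take its $qm$ heaviest colours as $Y$, and the lightest of these as $j$. It then earns at least $(1-1/(qm))U_v\ge qW_v$. For any other owner, a uniformly random pair satisfies a constraint with probability $q$ if its projection constraint holds, and $q-1/m$ otherwise. The total value is therefore at least
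$$qW-66E/m\ \ge\ q\bigl(W-(1-q')E\bigr)\ \ge\ q\cdot\mathrm{OPT}.$$

*Hardness.* Give each constraint of $I(\Phi,L)$ its own tuple variable, and replace it by the corresponding projection constraints. Call the resulting bipartite instance $I'$. Take also the game for $\Phi$ from Lemma 5.1. For every projection constraint $(v,x)$ of $I'$, every edge $(y,y')$ of the game and every colour, apply the corresponding predicate to the variables $(v,y)$ and $(x,y')$.

If $\Phi$ is satisfiable, so is this instance, by Lemma 4.2. Suppose that $\Phi$ is far, and that every $B$-assignment violates at least a fraction $\delta'\ge0$ of $I'$. Fix an assignment to the new instance, and let $t$ be the fraction of constraints that have an argument with an $A$-value.

For each fixed $(v,x)$, the variables with $A$-values define a partial labelling of the game. So the constraints just mentioned contribute at most $qt/2$.

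For each fixed edge $(y,y')$, replacing the $A$-values by arbitrary $B$-values gives a $B$-assignment to $I'$. So at least a fraction $\delta'-t$ of all constraints have two $B$-values that violate the projection constraint. Averaging over colours, the satisfied fraction is at most
$$qt/2+q(1-t)-(\delta'-t)/m\ \le\ q-\delta'/m,$$
because $1/m\le q/2$.

Taking $L=1$ and $\delta'=0$ completes the proof of (a). If $M$ halts, choose $L$ so that it halts within $L/2$ steps. By Lemma 4.3, every $B$-assignment violates more than a fraction $\varepsilon_L$ of the gadgets. All gadgets contribute the same number $N_L$ of constraints to $I'$, and $N_L$ does not depend on $\Phi$. We may therefore take $\delta'=\varepsilon_L/N_L$, which proves (b). ∎

**Corollary 5.3** *Assume **P** ≠ **NP**, and let $0<q\le1$ be rational. The class of finite sets $\mathcal F$ of binary predicates, over arbitrary finite domains, for which Max CSP($\mathcal F$) has a $q$-approximation is decidable if and only if $q=1$.*

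**Proof.** For $q<1$, Theorem 5.2 gives a reduction from non-halting. For $q=1$, by [20] the problem is tractable if the core of $\{1-f: f\in\mathcal F\}$ has a binary symmetric fractional polymorphism, and is **NP**-hard otherwise. This condition can be checked by linear programming. ∎

## 6 Thresholds of minimization problems

The constant $\delta$ in Theorem 5.2 decreases with the halting time. In a minimization problem, satisfied constraints can cost nothing, so they can be given large weights. A single violation then has a large effect, and this lets a machine control the threshold itself.

**Theorem 6.1** *Let $1<c<c'<c^2$ be rational, and let $\alpha$ be the limit of a computable non-decreasing sequence of rationals in $[c,c']$. From $c$, $c'$ and a program for the sequence one can compute a finite language $\Gamma$ of arity at most three such that $\Gamma$ has threshold $\alpha$ and VCSP($\Gamma$) has an $\alpha$-approximation.*

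**Proof.** Define $\beta$ by
$$\alpha=\frac{c^2}{1+c\beta}.$$
Then $\beta_0\le\beta<1$, where $\beta_0=(c^2/c'-1)/c>0$. Moreover, $\beta$ is the limit of a computable non-increasing sequence of rationals.

We use two mandatory tests, with relations
$$Q_1=\{1\},\qquad Q_+=\{(0,0,0),(1,0,1),(0,1,1)\}.$$
Their machines halt exactly when the vector of input values is outside the convex hull of the relation. The machine of the optional test halts exactly when its input value exceeds $\beta$. Such machines exist, because each halting condition is witnessed by finitely many digits and, in the last case, by one term of the sequence. The system is safe.

Give each sort of its template the domain $A_\sigma\sqcup B_\sigma\sqcup\{\top\}$. Choose a rational
$$\Lambda\ge\max\{3c+1,\ 3(66+1/\beta_0)/(c-1)\}.$$
For each relation symbol $R$, the language $\Gamma$ contains a function $f_R$. It equals $0$ on $R^A\cup R^B\cup\{(\top,\dots,\top)\}$, equals $1$ on the other tuples of $B$-values, and equals $\Lambda$ on all remaining tuples.

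The language also contains one unary *price* function, on cells of the optional test. The price is

- $1+cx$ on the $A$-value $(1,1,x)$, and $\Lambda$ on the other $A$-values;
- $c$ on windows;
- $c^2$ on $\mathrm{off}$ and on $\top$.

*The algorithm.* Solve the basic linear program. It assigns a distribution $p_v$ to each variable and a distribution with the corresponding marginals to each constraint, so as to minimize the expected cost. Its value is at most OPT.

Let $a_v$ be the mass of $p_v$ on $A$-values. When $a_v>0$, let $\hat p_v$ be the conditional distribution on these values. Choose $\nu\in[0,1)$ uniformly and independently of $h$. Assign $h(\hat p_v)$ to $v$ if $a_v>\nu$, and assign $\top$ otherwise. We show that the expected cost of each constraint is at most $\alpha$ times its cost in the linear program.

Consider a constraint $f_R$. Let its distribution have mass $a$ on $R^A$, and mass $b$ on tuples of cost $\Lambda$. Each of its variables satisfies $a\le a_v\le a+b$. There are three cases.

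- If $\nu\ge a+b$, all its variables receive $\top$, and the cost is zero.
- The case $a\le\nu<a+b$ has probability at most $b$ and cost at most $\Lambda$.
- If $\nu<a$, all its variables receive $B$-values. Each $\hat p_v$ is within distance $b/a$ of the corresponding marginal of the distribution conditioned on $R^A$. By Lemmas 3.5 and 3.6, the expected cost in this case is at most $3Kb/a$.

The total is at most $\Lambda b+3Kb\le c\Lambda b\le\alpha\Lambda b$, as required.

Now consider a price on $v$. The outcome $\top$ contributes $(1-a_v)c^2$. The linear program pays at least $(1-a_v)c$ for values outside $A_\sigma$, and $c\le\alpha$. It therefore suffices to compare the costs conditional on $A$-values.

Let $\hat p_v$ have mass $r_0$ on $(1,1,1)$ and mass $b$ on values with $(z_1,z_2)\ne(1,1)$. Put $y=r_0+3b$. The conditional cost in the linear program is $1-b+cr_0+\Lambda b\ge1+cy$. The cell is rounded to off with probability at most $2b+(r_0+b)/\beta\le y/\beta$. Its expected price is thus at most
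$$c+(c^2-c)\min(1,y/\beta)\ \le\ \alpha(1+cy).$$
This inequality holds at $y=0$ and is an equality at $y=\beta$, so it holds for all $y\ge0$.

Finally, try all relevant values of $\nu$ together with all assignments from Observation 3.7, and return the cheapest result. This is an $\alpha$-approximation. It does not need to compute $\alpha$.

*Hardness.* Fix $\varepsilon>0$ and a rational $\rho$ with $\beta<\rho<1$. We shall choose an integer $H$, then $\eta>0$, and then $L$, all independently of $\Phi$. The constants in $O(\eta)$ depend only on $H$.

Use all events that depend on at most $H+3$ variables of $\Phi$. There are polynomially many. Let $\mathcal X$ apply

- the test $Q_1$ to the constant event $1$ and to each clause;
- the test $Q_+$ to every triple of events with $F+F'=F''$;
- the optional test to every event.

Replace each constraint $R$ of $I(\Phi,L,\mathcal X)$ by $f_R$, with weight $c^2$.

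Next, choose a tuple $\mathbf v$ of $H$ variables uniformly at random. Choose $Z\subseteq\{1,2\}^H$ by including each element independently with probability $\rho$. Let $F_{\mathbf v,Z}$ be the event that the values of $\mathbf v$ form a tuple in $Z$. Put a price on the corner of its optional application, weighted by the probability of $(\mathbf v,Z)$. These weights sum to one.

If $\Phi$ is satisfiable, Lemma 4.2 gives an assignment of cost $1+c\rho$. We show that if $\Phi$ is far, every assignment costs at least $(1-\varepsilon)c^2$. Letting $\rho\to\beta$ and $\varepsilon\to0$ then completes the proof.

We may assume that every $f_R$ vanishes. The Step constraints connect all variables, so the assignment uses only $A$-values, only $B$-values, or only $\top$. In the first case the rulers $[\omega_0,v]$ would satisfy $\Phi$. In the last case the cost is $c^2$. So we have a $B$-solution, and Lemma 4.3 applies.

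Every event $F$ occurs in a mandatory application, namely $F+0=F$. It therefore receives a well-defined word of length $L+1$. Let $\mu(F)$ be the value of this word when padded with zeros.

The inputs at distance at least $\eta$ from a machine's set of permitted values form a compact set of words. The machine halts on each of them, so it halts on all of them within a uniform time bound. Choose $L$ to be at least twice this bound for all three machines. By Observation 2.5:

- $-\eta\le\mu(F)\le1+\eta$ for every event $F$;
- $\mu$ is within $\eta$ of $1$ on the constant event $1$ and on every clause;
- $\mu(F)+\mu(F')=\mu(F'')+O(\eta)$ whenever $F+F'=F''$;
- $\mu(F)\le\beta+\eta$ whenever the optional corner of $F$ is on.

On the events determined by any fixed set of at most $H+3$ variables, $\mu$ therefore obeys additivity and the union bound up to $O(\eta)$.

We claim that $\mu$ is spread out on most tuples of variables. Let $F$ depend on fewer than $H$ variables, and write $\mu_{v,e}=\mu(F\wedge[v=e])$. Call $v$ *balanced* if both $\mu_{v,1}$ and $\mu_{v,2}$ are at least $\mu(F)/4$.

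Suppose first that $\mu(F)\ge\sqrt\eta$. Give each unbalanced variable a value $e$ with $\mu_{v,3-e}<\mu(F)/4$, and extend this assignment arbitrarily. If a violated clause had no balanced variable, the union bound would give $\mu(F)\le\frac34\mu(F)+O(\eta)$. This is false for small $\eta$. Hence at least a fraction $\gamma/3$ of the variables are balanced.

For every $v$ we have $\mu_{v,1}^2+\mu_{v,2}^2\le\mu(F)^2+O(\eta)$. For balanced $v$, the term $\mu(F)^2$ improves to $\frac78\mu(F)^2$. Thus
$$\mathbb E_v\bigl[\mu_{v,1}^2+\mu_{v,2}^2\bigr]\le(1-\gamma/24)\,\mu(F)^2+O(\eta).$$
This also holds when $\mu(F)<\sqrt\eta$, since then the left side is $O(\eta)$. Iterating $H$ times gives
$$\mathbb E_{\mathbf v}\sum_{\mathbf e\in\{1,2\}^H}\mu([\mathbf v=\mathbf e])^2\le(1-\gamma/24)^H+O(\eta). \tag{2}$$

Now $\mu(F_{\mathbf v,Z})=\sum_{\mathbf e\in Z}\mu([\mathbf v=\mathbf e])+O(\eta)$. For fixed $\mathbf v$, this random sum has mean $\rho+O(\eta)$, and its variance is at most the sum of squares in (2). By Chebyshev's inequality,
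$$\Pr\bigl[\mu(F_{\mathbf v,Z})\le\beta+\eta\bigr]\le\frac{(1-\gamma/24)^H+O(\eta)}{(\rho-\beta-\eta)^2}.$$
Choose $H$ large and then $\eta$ small, so that this is at most $\varepsilon$. Then corners of total weight at least $1-\varepsilon$ are off, and the cost is at least $(1-\varepsilon)c^2$. ∎

**Corollary 6.2** *Every real $\alpha\ge1$ that is computable from below is the threshold of a finite language with an $\alpha$-approximation. If **P** ≠ **NP**, no algorithm estimates the threshold of a given language within any fixed factor, even under the promise that a threshold exists.*

**Proof.** Every $\alpha>1$ lies in an interval $[c,c']$ as in Theorem 6.1. For $\alpha=1$, take any unary language.

For the second statement, take $c>2$ and $c'=c^2/2$. Given a machine, use the sequence that equals $c$ until the machine halts, and equals $c'$ afterwards. The two possible thresholds differ by the factor $c/2$, which can be made arbitrarily large. An estimate would therefore decide the halting problem. ∎

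**Corollary 6.3** *Assume the UGC and **P** ≠ **NP**. A real $\alpha\ge1$ is the threshold of some finite language if and only if it is computable from below.*

**Proof.** It remains to prove necessity. Let $\Gamma$ have threshold $\alpha$. Normalize instances to total weight one, and let SDP denote the value of the basic semidefinite relaxation. Let $g$ be the supremum of $1$ and the ratios $\mathrm{OPT}(I)/\mathrm{SDP}(I)$ over instances with $\mathrm{OPT}(I)>0$.

Raghavendra's theorem [17] states that, under the UGC, for each instance $I$ and each $\varepsilon>0$ it is **NP**-hard to distinguish optimum at most $\mathrm{SDP}(I)+\varepsilon$ from optimum at least $\mathrm{OPT}(I)-\varepsilon$. Hence $g\le\alpha$.

Conversely, SDP can be computed with exponentially small error in polynomial time, and a non-zero optimum is at least inverse exponential in a polynomial of the input size. So OPT can be estimated within $g+\varepsilon$, and $\alpha\le g$. Finally, $g$ is the supremum of a uniformly computable sequence of reals, so it is computable from below. ∎

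## 7 Conclusion

The programme begun in [4] led to a decidable description of the exactly solvable cases of Max CSP. Unless **P** = **NP**, no such description exists at any rational ratio strictly between zero and one. For minimization, a single finite language can have a non-computable threshold, although that threshold is attained in polynomial time.

Our domains grow with the machine being encoded, and our languages do not contain all unary predicates. This leaves open two settings that were central to [4].

**Problem 2** *Is $q$-approximability of Max CSP($\mathcal F$) decidable over the Boolean domain, or when $\mathcal F$ contains all unary predicates?*

The price function in Section 6 takes several different positive values, and our algorithm relies on this.

**Problem 3** *Can the threshold of VCSP($\Gamma$), when it exists, be computed to any given precision if all functions in $\Gamma$ take only the values $0$ and $1$?*
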